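# Optimal Error Bounds for Networks That Grow by Cohorts

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a network grows by cohorts, each cohort can react to chance events in earlier ones. We determine what this costs for validation, for every class of binary classifiers on a countable input space. Suppose $n$ nodes arrive in $K$ cohorts of comparable size, each drawn i.i.d. from a distribution that may depend on earlier cohorts. In the worst case over growth processes, the expected largest gap between observed and true error rates has order $\min\{1,\sqrt{D_K/n}\}$. Here $D_K$ is a $K$-round dimension that runs from the VC dimension to the Littlestone dimension. No estimator of the error rates and no learner achieves a better order. The same holds for transduction, with $n$ replaced by the expected number of labels, if nodes are labeled independently with a common probability of at most $1/2$. For i.i.d. cohorts of arbitrary fixed sizes, pooled error rates are minimax optimal within a factor of 30.

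## 1 Introduction

A growing network is its own sampling mechanism. Its members influence who joins next, and in collective classification [2] the labels collected from old nodes become inputs for new ones. So a chance pattern among early labels can shape the data on which a classifier is later judged.

Error bounds for collective classifiers have been based on stability of the inference algorithm [3] and on worst likely assignments [4]. Bax, Li, Sonmez, and Cataltepe [1] proposed using the way the network grew. They observed that independence often holds within a *cohort* of nodes even though it fails between cohorts, and they validated one held-out classifier on one cohort. For several cohorts they suggested averaging separate bounds, and they asked how to combine them optimally. We study this question for bounds that hold uniformly over a class, so that the same labels can select a classifier and validate it.

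Two extremes are understood. With one cohort the data are i.i.d., and the optimal bound range has order $\sqrt{d/n}$, where $d$ is the VC dimension [5, 6]. With one node per cohort the data are fully adaptive. Alon et al. [10], building on [8, 9], proved a range of order $\sqrt{L/n}$ for adaptive sampling, where $L$ is the Littlestone dimension [7]. But $L$ is infinite even for thresholds. In between, averaging VC bounds over $K$ equal cohorts gives $\sqrt{Kd/n}$. The better of these two bounds can be loose by a factor of order $\sqrt K$.

The closest work on the intermediate case concerns online prediction. Wu, Grama, and Szpankowski [11] study processes with at most $K$ conditional distributions. For $K$ not too large they prove regret $O(\sqrt{Kdn\log n})$, and they give a lower bound of order $\sqrt{Kdn}$ for particular classes. Aberlé, Quinn, and Saday [12] recently introduced a round-limited dimension between $d$ and $L$. They show that it determines, within a logarithmic factor, the number of mistakes on noiseless labels under a bounded number of distribution shifts. Our $D_K$ is a dimension of this kind, and we claim no credit for that idea.

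We show that $D_K$ determines the accuracy of validation and of learning with arbitrary labels, for every class, with no logarithmic gap. The upper bound (Theorem 1) allows any cohort sizes and includes both classical rates. The lower bound (Theorem 8) matches it for cohorts of comparable size and, in transduction, labeling probabilities up to $1/2$. It applies to every estimator and every learner, including learners that leave the class. For i.i.d. cohorts of any fixed sizes, no weighting, withholding, or other use of the data improves on pooling by more than a constant factor in worst-case uniform accuracy (Theorem 11). These are worst-case results, and their constants are not optimized. Section 3 discusses their requirements.

## 2 Results

We first prove the error bound (Theorem 1) and extend it to unrestricted collective classifiers and to interleaved cohorts (Corollaries 6 and 7). Then we prove the two optimality results (Theorems 8 and 11).

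Each node has an input $x$ in a countable set $X$ and a label $y\in\{-1,1\}$. Countability serves only to avoid questions of measurability. An input may include node data, links, and known labels from earlier cohorts. Fix a class $H$ of at least two classifiers $h:X\to\{-1,1\}$.

A *growth process* adds $K$ cohorts in order, with sizes $m_1,\dots,m_K\ge0$ that sum to a fixed $n$. Its choices for a cohort, including the size, may depend on everything that happened earlier and on private random seeds. We consider two settings, corresponding to the two notions of cohort in [1]. Each has a target error rate $r$, an observed error rate $\hat r$, and an effective sample size $\mu$.

**Setting A (random labeling).** The process chooses the inputs and labels of a cohort arbitrarily. Then each of those labels is revealed independently with probability $\pi\in(0,1)$. Over all cohorts, let $V$ be the nodes with revealed labels and $W$ the others. Define

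$$r(h)=Pr_W\{h(x)\ne y\},\qquad \hat r(h)=Pr_V\{h(x)\ne y\},\qquad \mu=n\pi(1-\pi).$$

These probabilities are fractions of the specific nodes. A fraction of an empty set is defined to be $1/2$.

**Setting B (random cohorts).** The process chooses a distribution $P_t$, and cohort $t$ consists of $m_t$ i.i.d. draws from it. All labels are revealed. Let $\hat r(h)$ be the error rate over the $n$ nodes, and define

$$r(h)=\sum_{t=1}^K\frac{m_t}{n}P_t\{h(x)\ne y\},\qquad \mu=n.$$

For a class $G$ of two-valued functions and an assignment $\sigma$ of values to some points, let $G_\sigma$ be the functions in $G$ that agree with $\sigma$. Set $D_k(\emptyset)=-\infty$. For nonempty $G$, set $D_0(G)=0$ and

$$D_k(G)=\sup_{B\text{ finite}}\Big(|B|+\min_{\sigma\text{ on }B}D_{k-1}(G_\sigma)\Big).\tag{1}$$

So $D_k(G)$ is the number of questions we can be sure to ask in $k$ rounds, if every combination of answers must fit some member of $G$. It is nondecreasing in $G$ and, by taking $B=\emptyset$, in $k$. Note that $D_1(H)=d$.

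**Theorem 1** *Let $D=D_K(H)$ and $\Delta=\sup_{h\in H}|r(h)-\hat r(h)|$. In both settings, for every growth process and $0<\delta<1$,*

$$Pr\Big\{\Delta>40\sqrt{\frac{4D+\ln(1/\delta)}{\mu}}\Big\}\le\delta\qquad\text{and}\qquad E\Delta\le80\sqrt{\frac D\mu}.\tag{2}$$

The plan is to reconstruct each classifier's errors approximately from a random subsample, and then to chain over subsample sizes. This plan is due to Alon et al. [10], whose reconstruction handles one point at a time. We must handle a whole cohort while using up only one round in (1), with no logarithmic loss. Lemma 3 is the step that does this.

We use four lemmas, stated for $\{0,1\}$-valued functions on a countable set. For the first two, fix $k\ge1$, a nonempty class $G$ with $A=D_k(G)<\infty$, and points $z_1,\dots,z_m$, which need not be distinct. For a pattern $\tau\in\{0,1\}^I$ on $I\subseteq\{1,\dots,m\}$, let $G_\tau=\{f\in G:f(z_i)=\tau_i\text{ for all }i\in I\}$. Define the *rank* of $\tau$ to be

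$$\mathrm{rk}(\tau)=D_{k-1}(G_\tau).$$

Call $\tau$ *realizable* if $G_\tau\neq\emptyset$. Its rank is then an integer between $0$ and $A$. Write $f|I$ for the pattern of $f$ on $I$.

**Lemma 2** *For $0\le j\le A$, the patterns on $I$ with rank at least $j$ have VC dimension at most $A-j$.*

**Proof of Lemma 2.** Suppose they shatter $J\subseteq I$. They are realizable, so the points $z_i$ with $i\in J$ are distinct. Each assignment $\sigma$ on these points extends to a pattern $\tau$ of rank at least $j$. Since $G_\sigma\supseteq G_\tau$, we have $D_{k-1}(G_\sigma)\ge j$. By (1), $A\ge|J|+j$. $\square$

The next lemma charges reconstruction mistakes to the drop in rank. Let $u_1,\dots,u_m$ be independent and uniform on $[0,1]$, and let $I_q=\{i:u_i\le q\}$.

**Lemma 3** *There is a rule that extends each realizable pattern to all $m$ positions and has the following property. Let $f\in G$ and $0<p\le1$. Draw $q$ independently, with density $2q/p^2$ on $(0,p)$. Then the expected number of positions where the extension of $f|I_q$ differs from $f$ is at most*

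$$\frac2p\,E\big[A-\mathrm{rk}(f|I_p)\big].\tag{3}$$

**Proof of Lemma 3.** The one-inclusion graph of a set of patterns joins two patterns if they differ in exactly one position. If the set has VC dimension at most $c$, the graph can be oriented with all out-degrees at most $c$ [13].

For each $J$, orient the graph of realizable patterns on $J$ as follows. An edge between different ranks points to the higher rank. Edges within rank $j$ are oriented so that at most $A-j$ of them leave any pattern, which is possible by Lemma 2. To predict position $i\notin I$ from $\tau$, consider the realizable extensions of $\tau$ to $I\cup\{i\}$. If there is one, use it. If there are two, use the head of the edge between them.

Let $\rho(I)=\mathrm{rk}(f|I)$, which does not increase as $I$ grows. Let $\mathrm{Out}(J)\subseteq J$ be the positions of the equal-rank edges that leave $f|J$. Then $|\mathrm{Out}(J)|\le A-\rho(J)$.

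A mistake at $i$ means that the edge in position $i$ leaves $f|(I\cup\{i\})$. Its head extends $f|I$, so the head has rank at most $\rho(I)$. Hence either $\rho(I)\ge\rho(I\cup\{i\})+1$, or $i\in\mathrm{Out}(I\cup\{i\})$. The number of mistakes is therefore at most

$$\sum_{i\notin I}\big(\rho(I)-\rho(I\cup\{i\})\big)+\sum_{i\notin I}\mathbf 1\{i\in\mathrm{Out}(I\cup\{i\})\}.\tag{4}$$

For fixed $q$, let $\varphi(q)=E[A-\rho(I_q)]$. Differentiating this polynomial one coordinate at a time (Russo's formula [15]) gives

$$\varphi'(q)=\sum_iE\big[\rho(I_q\setminus\{i\})-\rho(I_q\cup\{i\})\big]\ge0.$$

So, with $I=I_q$, the first sum in (4) has mean $(1-q)\varphi'(q)$. For $i\notin I$ we have $Pr\{I_q=I\}=\frac{1-q}{q}Pr\{I_q=I\cup\{i\}\}$. So the second sum has mean $\frac{1-q}qE|\mathrm{Out}(I_q)|\le\varphi(q)/q$. Averaging over $q$, the expected number of mistakes is at most

$$\int_0^p\Big(\varphi'(q)+\frac{\varphi(q)}q\Big)\frac{2q}{p^2}\,dq=\frac2{p^2}\int_0^p\big(q\varphi(q)\big)'\,dq=\frac{2\varphi(p)}p.\quad\square$$

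Now fix a class $F$ and an integer $D$ with $1\le D_K(F)\le D$. A *batch sequence* $z$ is a list of at most $N$ points, divided into $K$ consecutive batches, some possibly empty. A *causal rule* assigns a bit to each position, using only the batch containing that position and earlier batches. Let $\mathrm{dist}_z(g,f)$ count the positions where rule $g$ differs from $f$.

**Lemma 4** *Let $D/N\le p\le1$. There is a random finite family $\mathcal G$ of causal rules such that, for every batch sequence $z$ and every $f\in F$,*

$$E|\mathcal G|\le\Big(\frac{epN}D\Big)^D\qquad\text{and}\qquad E\min_{g\in\mathcal G}\mathrm{dist}_z(g,f)\le\frac{2D}p.\tag{5}$$

*If $p=1$, the minimum is zero.*

**Proof of Lemma 4.** Draw $u_1,\dots,u_N$ and $q$ as in Lemma 3. Let $R=\{i:u_i\le p\}$, and let $R_t$ be the part of $R$ in batch $t$. The family has one rule for each $C\subseteq R$ with $|C|\le D$. So

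$$E|\mathcal G|\le\sum_{i\le D}\binom Nip^i\le\Big(\frac{pN}D\Big)^D\sum_{i\le D}\frac{D^i}{i!}\le\Big(\frac{epN}D\Big)^D.$$

The rule for $C$ starts with $G_0=F$. It processes batch $t$ as follows, with ranks defined by $G=G_{t-1}$ and $k=K-t+1$.

1. List the realizable patterns on $R_t$ by nonincreasing rank. List the subsets of $R_t$ by nondecreasing size. Break ties lexicographically.
2. If $C\cap R_t$ is the $c$th subset, let $\tau_t$ be the $c$th pattern, or the first pattern if there are fewer than $c$. Set $G_t=(G_{t-1})_{\tau_t}$.
3. Restrict $\tau_t$ to the positions with $u_i\le q$, and output its extension from Lemma 3. If $p=1$, output $\tau_t$ itself instead.

This rule is causal. Given $z$ and $f$, choose $C\cap R_t$ successively so that $\tau_t=f|R_t$, by taking the subset whose place in its list is that of $f|R_t$. Put no other positions in $C$.

Let $A_t=D_{K-t}(G_t)$, so that $A_0\le D$, $A_K=0$, and $\tau_t$ has rank $A_t$. By Lemma 2 and Sauer's lemma [14], at most $\sum_{i\le A_{t-1}-A_t}\binom{|R_t|}i$ patterns have rank at least $A_t$. Hence $|C\cap R_t|\le A_{t-1}-A_t$. Summing gives $|C|\le D$, so this rule belongs to $\mathcal G$.

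For this choice of $C$, the class $G_{t-1}$ depends only on the $u_i$ in earlier batches. Conditioning on those and applying Lemma 3, the expected number of mistakes in batch $t$ is at most $(2/p)E[A_{t-1}-A_t]$. The sum over $t$ is at most $2D/p$. If $p=1$, there are no mistakes. $\square$

In a *sign game*, a possibly randomized player builds a batch sequence. At each step, knowing the past, the player either announces the next batch or selects an announced, unsigned position $i$. The selected position receives a fresh fair sign $\varepsilon_i$. Positions left unsigned have $\varepsilon_i=0$.

**Lemma 5** *In a sign game with at most $K$ batches and $N$ positions, let $S=\sup_{f\in F}|\sum_i\varepsilon_if(z_i)|$. Then for $\lambda>0$,*

$$Ee^{\lambda S}\le\exp(35\lambda^2N+7D).\tag{6}$$

**Proof of Lemma 5.** If $D>N$, use $\lambda S\le\lambda N\le\lambda^2N+N/4$. Otherwise let $J=\lceil\log_2(N/D)\rceil$. For $0\le j\le J$, take $\mathcal G_j$ from Lemma 4 with $p=\min\{1,2^jD/N\}$. Draw these families independently of each other and of the game, and write $E'$ for expectation over them. Let $\mathcal G_{-1}$ contain only the zero rule. Identify a rule with its output vector. For $\lambda_j>0$, define

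$$\Psi_j=E'\sum_{g\in\mathcal G_j}\ \sum_{g'\in\mathcal G_{j-1}}\ \sum_{\pm}\exp\Big(\pm\lambda_j\langle\varepsilon,g-g'\rangle-\tfrac12\lambda_j^2\|g-g'\|^2\Big).$$

For fixed causal rules, $g_i-g_i'$ is determined before $\varepsilon_i$ is drawn. Since $\cosh a\le e^{a^2/2}$, each exponential has mean at most one over the game. So, by (5),

$$E\Psi_j\le2(e2^j)^{2D}.\tag{7}$$

Fix an outcome of the game and any $f\in F$. Let $g_j$ be a member of $\mathcal G_j$ nearest to $f$. Then $g_{-1}=0$, and $g_J$ agrees with $f$ on $z$. For $-1\le j\le J$ we have $E'\mathrm{dist}_z(g_j,f)\le2N2^{-j}$, so $E'\|g_j-g_{j-1}\|^2\le6N2^{-j}$ for $j\geq 0$. The pair $(g_j,g_{j-1})$ appears in the sum defining $\Psi_j$. By Jensen's inequality,

$$\lambda_jE'|\langle\varepsilon,g_j-g_{j-1}\rangle|-3\lambda_j^2N2^{-j}\le\ln\Psi_j.$$

Divide by $\lambda_j$ and sum over $j$. The resulting bound on $|\sum_i\varepsilon_if(z_i)|$ does not depend on $f$, so

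$$S\le\sum_{j=0}^J\Big(3\lambda_jN2^{-j}+\frac{\ln\Psi_j}{\lambda_j}\Big).\tag{8}$$

Let $\beta=\sum_{j=0}^J2^{-j/2}<2+\sqrt2$. Set $\omega_j=2^{-j/2}/\beta$ and $\lambda_j=\lambda/\omega_j$. The weights $\omega_j$ form a truncated geometric distribution, with mean at most $1+\sqrt2$. By (8), Hölder's inequality, and (7),

$$Ee^{\lambda S}\le e^{3\beta^2\lambda^2N}\prod_j(E\Psi_j)^{\omega_j}\le2\exp\Big(35\lambda^2N+2D\big(1+(1+\sqrt2)\ln2\big)\Big).$$

Since $D\ge1$, this implies (6). $\square$

**Proof of Theorem 1.** Since $\Delta\le1$, we may assume $1\le D\le\mu$. Let $F$ be the class of losses $f(z)=\mathbf 1\{h(x)\ne y\}$, where $z=(x,y)$. A set containing both $(x,1)$ and $(x,-1)$ has an unrealizable assignment. On other sets, assigning losses is equivalent to assigning outputs. So $D_K(F)=D$. We will show that

$$Ee^{\lambda\mu\Delta}\le\exp(400\lambda^2\mu+4D)\qquad\text{for }0<\lambda\le1/8.\tag{9}$$

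*Setting B.* For each node $i$ of cohort $t$, draw $z_i^+$ and $z_i^-$ independently from $P_t$. Then draw a fair sign $\varepsilon_i$ to decide which of the two joins the network. Growth depends only on the nodes that join. Given the entire growth history, each discarded node has the distribution of its cohort. Hence

$$n\Delta\le E\Big[\sup_{f\in F}\Big|\sum_i\varepsilon_i\big(f(z_i^+)-f(z_i^-)\big)\Big|\ \Big|\ \text{history}\Big].\tag{10}$$

The supremum is at most $S^++S^-$, where $S^\pm$ comes from the sign game that announces the points $z_i^\pm$ one cohort at a time. Jensen's inequality, Cauchy–Schwarz, and Lemma 5 give, for all $\lambda>0$,

$$Ee^{\lambda n\Delta}\le\exp(140\lambda^2n+7D).\tag{11}$$

Now (9) follows from $Ee^{\lambda n\Delta}\le(Ee^{2\lambda n\Delta})^{1/2}$.

*Setting A.* Let $\xi_i$ indicate that $i\in V$. Let $v=|V|$, $w=|W|$, and

$$T=\sup_{f\in F}\Big|\sum_i(\xi_i-\pi)f(z_i)\Big|,\qquad T_0=|v-\pi n|.$$

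We have $\frac{vw}n(\hat r(h)-r(h))=\sum_i(\xi_i-\frac vn)f(z_i)$, so $\frac{vw}n\Delta\le T+T_0$. Also $\mu\le\frac{vw}n+T_0$, because $a(1-a)$ is 1-Lipschitz on $[0,1]$. Since $\Delta\le1$, it follows that $\mu\Delta\le T+2T_0$.

Let $\xi_i'$ be independent copies of the $\xi_i$, unseen by the process. Call node $i$ *active* if $\xi_i\ne\xi_i'$. The number $M$ of active nodes is binomial with mean $2\mu$. For each cohort, first expose which nodes are active, along with $\xi_i$ for the others. The differences $\xi_i-\xi_i'$ at active nodes are then fresh fair signs. So the first $N=\lceil4\mu\rceil\le5\mu$ active nodes, or all of them if there are fewer, form a sign game with $K$ batches. Since $E[\xi_i'\mid\text{history}]=\pi$,

$$\mu\Delta\le E\big[S+(M-N)_++2T_0\ \big|\ \text{history}\big].\tag{12}$$

Let $\lambda\le1/8$. Using $e^a\le1+a+a^2$ for $|a|\le1$, we get

$$Ee^{4\lambda(M-N)_+}\le1+\exp\big(2\mu(e^{4\lambda}-1)-16\lambda\mu\big)\le2,\qquad Ee^{8\lambda T_0}\le2e^{64\lambda^2\mu}.$$

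Apply Jensen's inequality to (12), then Hölder's inequality with exponents $2,4,4$, and Lemma 5:

$$Ee^{\lambda\mu\Delta}\le\sqrt2\,\exp(350\lambda^2\mu+3.5D+16\lambda^2\mu).$$

This implies (9).

Finally, let $\epsilon$ be the range in the first part of (2). If $\epsilon\ge1$, that part is trivial. Otherwise it follows from (9) and Markov's inequality with $\lambda=\epsilon/800$. The second part follows from (9) and Jensen's inequality with $\lambda=\frac1{10}\sqrt{D/\mu}$. $\square$

The disagreement step of Bax et al. [1] carries the bound over to classifiers that use the full network. The reference classifier can now be selected after seeing all the validation labels.

**Corollary 6** *In Setting A, with probability at least $1-\delta$, every assignment $g^*$ of outputs to the working nodes satisfies*

$$Pr_W\{g^*\ne y\}\le\min_{h\in H}\big(Pr_V\{h\ne y\}+Pr_W\{g^*\ne h\}\big)+40\sqrt{\frac{4D_K(H)+\ln(1/\delta)}{\mu}}.\tag{13}$$

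**Proof of Corollary 6.** If $g^*\ne y$, then $h\ne y$ or $g^*\ne h$. Average over $W$ and apply Theorem 1. $\square$

Cohorts may also overlap in time, and we do not need to know which node belongs to which. The following model is the one in [11].

**Corollary 7** *Suppose nodes arrive one at a time, and node $i$ has conditional distribution $P_i$ given the past. Suppose $P_1,\dots,P_n$ always include at most $K\le n$ distinct distributions. Let $r(h)=\frac1n\sum_iP_i\{h(x)\ne y\}$, and let $\hat r(h)$ be the error rate over all nodes. Then (2) holds with $\mu=n/4$.*

**Proof of Corollary 7.** First, for nonempty $G$,

$$D_{k+l}(G)\le D_k(G)+D_l(G).\tag{14}$$

This follows by induction on $k$: substitute $D_{k-1+l}(G_\sigma)\le D_{k-1}(G_\sigma)+D_l(G)$ into (1).

Let $m=\lceil n/K\rceil$. Keep a queue of pairs $(z^+,z^-)$ for each distribution. For node $i$, if the queue for $P_i$ is empty, refill it with $m$ independent pairs of independent draws, announced as one batch. Take the next pair, and use a fresh sign to select the node that joins. The process never examines unused pairs or discarded nodes. So the network has the correct law, and (10) holds with the sum over used pairs.

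There are at most $n/m+K\le2K$ batches and at most $n+K(m-1)\le2n$ positions. By (14), $D_{2K}(F)\le2D$. So the argument for (11) gives $Ee^{\lambda n\Delta}\le\exp(280\lambda^2n+14D)$. Taking fourth roots and using Jensen's inequality gives (9) with $\mu=n/4$. $\square$

We turn to lower bounds. The *observations* are the inputs, the cohort memberships, and the revealed labels. A *learner* maps observations to any classifier $g:X\to\{-1,1\}$. An *estimator* maps them to values $\tilde r(h)\in[0,1]$ for $h\in H$. Both may be randomized.

**Theorem 8** *Consider Setting B, or Setting A with $\pi\le1/2$. Fix cohort sizes $m_1,\dots,m_K$, and let*

$$\Lambda=\frac{K\max_tm_t}{n},\qquad\epsilon_*=\frac1{\sqrt\Lambda}\min\Big\{1,\sqrt{\frac{D_K(H)}\mu}\Big\}.$$

*There is a growth process with these sizes under which every learner and every estimator satisfy*

$$E\Big[r(g)-\inf_{h\in H}r(h)\Big]\ge\frac{\epsilon_*}{600},\qquad E\sup_{h\in H}|\tilde r(h)-r(h)|\ge\frac{\epsilon_*}{1200}.\tag{15}$$

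The usual i.i.d. argument hides a random bias at each point of a shattered set. That is not enough here. To keep some classifier aligned with the biases, later inputs must depend on them, and so can give them away. We will let later inputs carry information about the biases in a direction that the observer cannot identify. This resembles the confounding of homophily with contagion [16], although the construction is different.

A *question strategy* has rounds with fixed, disjoint, nonempty finite index sets $B_1,B_2,\dots$. It assigns an input $x_a$ to each index $a$, as a function of the answers $\sigma_{a'}\in\{-1,1\}$ at the indices of earlier rounds. The first of two lemmas gives a strategy with rounds of equal size.

**Lemma 9** *Let $D'$ be an integer with $1\le D'\le D_K(H)$. There is a question strategy with $k\le K$ rounds of $b$ indices each, where $D'/4\le kb\le D'$, such that every answer vector $\sigma$ has a classifier $h_\sigma\in H$ with $h_\sigma(x_a)=\sigma_a$ for all $a$.*

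**Proof of Lemma 9.** If $D'<4K$, let $b=1$ and $k=\min\{K,D'\}$. Otherwise let $b=\lfloor D'/(2K)\rfloor$ and $k=K$. In both cases $D'/4\le kb\le D'$.

By (1), we can adaptively select $K$ sets whose sizes always total at least $D'$, with all combinations of answers realizable. Split each set into groups of size $b$, and assign the answer $1$ to its at most $b-1$ leftover points. Present each group as one round. This always yields at least $(D'-K(b-1))/b\ge k$ rounds. Stop after $k$. $\square$

Now take any question strategy, a division of the cohorts into its consecutive rounds, and constants $\gamma\in(0,1)$ and $\kappa_a\in[0,1]$. Grow a network as follows.

1. Draw independent fair signs $s$ and $\theta_a$, one $\theta_a$ for each index.
2. Each node in round $t$ independently picks a uniform index $a\in B_t$. It receives input $x_a$ and a label with mean $\gamma\theta_a$.
3. After the round, let $\eta_a\in(-1,1)$ be the posterior mean of $\theta_a$ given the revealed labels with index $a$. Draw the answers $\sigma_a$ independently, with means
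$$s\kappa_a\theta_a\,\frac{1-|\eta_a|}{1+\eta_a\theta_a}\in[-1,1].$$

This is a growth process in either setting. (Where inputs repeat, the process can use its seeds to draw each index from its conditional law given the node.)

Let $O$ record each node's index, whether its label is revealed, and the label if so. Let $O_0$ be this record without the label values, and let $n_a$ count the revealed labels with index $a$. The observations are a function of $(O,\sigma)$.

**Lemma 10** *The variables $s$, $O$, and $\sigma$ are mutually independent, and $\sigma$ is uniform. Moreover,*

$$E[\theta_a\mid s,O,\sigma]=\eta_a+s\kappa_a(1-|\eta_a|)\sigma_a,\tag{16}$$

$$E[\eta_a\mid O_0]=0,\qquad E\big[|\eta_a|\ \big|\ O_0\big]\le\gamma\sqrt{n_a}.\tag{17}$$

**Proof of Lemma 10.** The rules for drawing indices, labels, and answers do not refer to the inputs. So we may draw $\theta$ and all of $O$ first, independently of $s$, and then draw $\sigma$. Given $s$ and $O$, the $\theta_a$ are independent, with probabilities $(1+\eta_a\theta_a)/2$. So the pairs $(\theta_a,\sigma_a)$ are conditionally independent, with

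$$Pr\{\theta_a,\sigma_a\mid s,O\}=\tfrac14\big(1+\eta_a\theta_a+s\kappa_a(1-|\eta_a|)\theta_a\sigma_a\big).$$

Summing over $\theta_a$ gives $1/2$, which proves the first statement. Dividing the display by $1/2$ gives (16).

Since $\theta_a$ is independent of $O_0$, we have $E[\eta_a\mid O_0]=E\theta_a=0$. Given $O_0$, let $p_+$ and $p_-$ be the laws of the $n_a$ revealed labels when $\theta_a=1$ and $\theta_a=-1$. By Bayes' rule and Cauchy–Schwarz, the conditional mean of $|\eta_a|$ is

$$\tfrac12\sum|p_+-p_-|\le\sqrt{1-\Big(\sum\sqrt{p_+p_-}\Big)^2}=\sqrt{1-(1-\gamma^2)^{n_a}}\le\gamma\sqrt{n_a}.\quad\square$$

**Proof of Theorem 8.** In Setting B, write $\pi=1$. Let $\nu=\lceil\pi n\rceil$, and apply Lemma 9 with $D'=\min\{D_K(H),\nu\}$. Divide the cohorts into $k$ rounds of at most $\lceil K/k\rceil$ cohorts each. Each round then has at most $2\Lambda n/k$ nodes. Use the process above, with all $\kappa_a=1$ and

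$$\gamma=\frac16\sqrt{\frac{kb}{2\Lambda\nu}}.$$

We express $r$ through a test node. In Setting B, select cohort $t$ with probability $m_t/n$ and draw a fresh node from it. In Setting A, condition on $W\ne\emptyset$ and select a uniform node of $W$. That event is determined by $O_0$, so Lemma 10 still applies. Let $a$ be the index of the test node. It depends only on $O_0$ and fresh randomness. Given $(s,\theta,O,\sigma,a)$, the test label has mean $\gamma\theta_a$. So, by (16), any classifier $g$ selected using $(s,O,\sigma)$ satisfies

$$Er(g)=\frac12-\frac\gamma2E\Big[g(x_a)\big(\eta_a+s(1-|\eta_a|)\sigma_a\big)\Big].\tag{18}$$

Let $\alpha=E|\eta_a|$. In Setting B, $En_a\le2\Lambda n/(kb)$. In Setting A, condition on $v$ and on which node is tested, and suppose its round has $m$ nodes. Each other node in the round is revealed with probability $v/(n-1)$ and independently shares the test index with probability $1/b$. So $n_a$ has conditional mean at most $mv/(nb)$. (For $n=1$ it is zero.) Also $E[v\mid W\ne\emptyset]\le\pi n$. Thus $En_a\le2\Lambda\nu/(kb)$ in both settings, and (17) gives $\alpha\le1/6$.

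A learner does not see $s$, which is independent of $(O,\sigma,a)$. So the term containing $s$ in (18) vanishes, and

$$Er(g)\ge\frac12-\frac{\gamma\alpha}2.\tag{19}$$

For comparison, fix any $h_0\in H$. Let $h^*=h_\sigma$ if $s=1$, and let $h^*=h_0$ if $s=-1$. Given $s=1$, the expectation on the right of (18) for $h^*$ is

$$E[\sigma_a\eta_a]+E[1-|\eta_a|]=1-\alpha.$$

Given $s=-1$, it is zero. Indeed, $\eta_a$ has mean zero given $(O_0,\sigma,a)$. Also $\sigma_a$ has mean zero given $O$, $a$, and the answers of earlier rounds, which determine $x_a$. Therefore

$$E\inf_{h\in H}r(h)\le Er(h^*)=\frac12-\frac{\gamma(1-\alpha)}4.\tag{20}$$

By (19) and (20), the expected excess error is at least $\gamma(1-3\alpha)/4\ge\gamma/8$. In Setting A, the event $W\ne\emptyset$ has probability at least $1/2$, and outside it the excess is zero. So the unconditional expected excess is at least $\gamma/16$.

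Either $\nu=1$ or $\nu\le4\mu$, so $D'/\nu\ge\frac14\min\{1,D_K(H)/\mu\}$. Since $kb\ge D'/4$, we get $\gamma/16\ge\epsilon_*/(96\sqrt{32})\ge\epsilon_*/600$.

Given an estimator, consider the learner that selects $g\in H$ with $\tilde r(g)\le\inf_h\tilde r(h)+\zeta$. Its excess error is at most $2\sup_h|\tilde r(h)-r(h)|+\zeta$. Letting $\zeta\to0$ proves the second part of (15). $\square$

When cohort sizes are very unequal, $\Lambda$ is large and Theorems 1 and 8 no longer match. The same construction shows that pooling remains optimal.

**Theorem 11** *In Setting B, fix any positive cohort sizes $m_1,\dots,m_K$. With suprema over the growth processes that have these sizes, and the infimum over all estimators,*

$$\sup_{\text{process}}E\sup_{h\in H}|\hat r(h)-r(h)|\ \le\ 30\,\inf_{\tilde r}\ \sup_{\text{process}}E\sup_{h\in H}|\tilde r(h)-r(h)|.\tag{21}$$

**Proof of Theorem 11.** For a question strategy with $|B_t|=m_t$ and uniform answers, let $Y_h=\sum_a\sigma_ah(x_a)$. Let $Q$ be the supremum of $E\max_hY_h$ over these strategies. This is a batched form of the sequential Rademacher complexity of [9]. Randomizing the strategy cannot increase it.

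Repeating one input on which two classifiers differ gives $Q\ge E|\sum_a\sigma_a|\ge\sqrt{n/3}$. The last step is Hölder's inequality, using second moment $n$ and fourth moment at most $3n^2$.

For any strategy and fixed $h_0\in H$, we have $EY_{h_0}=0$ and $EY_{h_0}^2=n$. Negating the answers shows that $E\max_h(-Y_h)\le Q$. So

$$E\max_h|Y_h|\le E\max_h(Y_h-Y_{h_0})+E\max_h(Y_{h_0}-Y_h)+E|Y_{h_0}|\le(2+\sqrt3)Q.\tag{22}$$

Substitute $f(z)=(1-yh(x))/2$ into (10):

$$nE\Delta\le\frac12\sum_\pm E\max_h\Big|\sum_i\varepsilon_iy_i^\pm h(x_i^\pm)\Big|.$$

In each term, the products $\varepsilon_iy_i^\pm$ are fresh fair signs, and they serve as the answers to a randomized question strategy. By (22), the left side of (21) is at most $(2+\sqrt3)Q/n$.

For the other direction, take any such strategy. Use the process of Lemma 10 with one cohort per round and $\gamma=1/2$. Here $En_a=1$, so $\alpha_a=E|\eta_a|\le1/2$. The value $\alpha_a$ does not depend on the constants $\kappa$, so we may set $\kappa_a=1/(2(1-\alpha_a))\le1$. The target error rate is

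$$r(h)=\frac12-\frac1{4n}\sum_a\theta_ah(x_a).$$

Let $h_\sigma$ be a maximizer of $Y_h$, selected as a function of $\sigma$. For any estimator, $\tilde r(h_\sigma)$ is independent of $s$. By (16) and the independence of $s$, $O$, and $\sigma$,

$$E\sup_h|\tilde r(h)-r(h)|\ge E\big[s\big(\tilde r(h_\sigma)-r(h_\sigma)\big)\big]=\frac1{4n}\sum_a\kappa_a(1-\alpha_a)E[\sigma_ah_\sigma(x_a)]=\frac{E\max_hY_h}{8n}.$$

So the infimum in (21) is at least $Q/(8n)$. Finally, $8(2+\sqrt3)<30$. $\square$

## 3 Analysis, Requirements, and Extensions

For $K\le n$, balanced cohort sizes have $\Lambda\le2$. A classifier that minimizes $\hat r$ has excess error at most $2\Delta$. So in Setting B, and in Setting A with $\pi\le1/2$, three worst-case expected quantities all have order $\min\{1,\sqrt{D_K(H)/\mu}\}$, with universal constants:

- the largest gap between observed and target error rates;
- the uniform error of the best estimator;
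- the excess error of the best learner.

To compare with earlier bounds, note that

$$\max\{d,\min\{K,L\}\}\le D_K(H)\le\min\{Kd,L\}.\tag{23}$$

For the left side, ask all questions in one round, or ask one question per round. For the right side, use (14), or present the questions of a $K$-round strategy one at a time. So $K=1$ gives the VC rate, and $K\ge L$ gives the Littlestone rate.

Consider thresholds on one rational feature, such as the fraction of a node's labeled neighbors that are positive. Here $d=1$ and $L=\infty$, so $D_K=K$. Worst-case accuracy then depends only on the number of labels per cohort. Adding more cohorts of the same size does not improve its order, whatever method is used.

For other classes, pooling gains a great deal. Let $H$ consist of thresholds on any one of $\ell$ rational features. Then $d\ge\lfloor\log_2\ell\rfloor$ and $L=\infty$. If $D_K(H)\ge N$, a player can ask $N$ questions in a sign game, using the signs as answers. With outputs coded as $0$ and $1$, some classifier outputs $1$ exactly at the positive signs, so $ES\ge N/2$. Applying Lemma 5 to each feature gives

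$$e^{\lambda N/2}\le\ell\exp(35\lambda^2N+7K).$$

With $\lambda=1/140$, we get $N\le560(7K+\ln\ell)$. Together with (23), this shows that $D_K=\Theta(K+\ln\ell)$. For $\ell=2^K$, averaging separate VC bounds loses a factor of order $\sqrt K$, and the Littlestone bound is vacuous.

To apply Theorem 1, the class must be fixed before the data are seen. Any upper bound on $D_K(H)$ may replace it. The rules in Lemmas 3 and 4 appear only in the proof and need not be computed. In Setting A, the labeling probability must be common to all nodes, and a node's input must be settled before its own cohort is labeled. Classification that uses labels from the same cohort, or links from later ones, is covered through the disagreement term in (13).

The target $r$ concerns the cohorts that have already joined, so the bounds make no promise about future cohorts. The lower bounds allow the process to select any input in $X$. If an application limits which inputs can follow a given history, Theorem 1 still holds, but a smaller range may be possible.

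Two questions remain open. First, the proof of Theorem 11 identifies the optimal rate for arbitrary fixed sizes as $Q/n$, but we have evaluated $Q$ for general classes only when sizes are comparable. The answer can differ otherwise: if sizes double at each step, separate VC bounds already sum to $O(\sqrt{d/n})$. Second, Lemma 3 relies on binary outputs, and we do not know whether it has an equally sharp analogue for real-valued losses.
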